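# Minimal Buffers Can Deadlock Predictive Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control barrier function (CBF) protects a full order model by adding to a reduced order safety filter the smallest buffer whose rollout is safe. We ask whether this minimization preserves progress. Consider a planar double integrator with constant nominal velocity, among widely spaced rows of identical disks with random offsets and gaps. A large constant buffer is safe and crosses every row from almost every initial state. Yet if a head-on approach needs a positive buffer, the exact infinite-horizon predictor, updated periodically, almost surely brings the robot to rest from every upstream state of at most twice the nominal speed. For general nonlinear systems, we give conditions under which the predictor turns a saddle into an attracting curve of equilibria. Near such a saddle, a long horizon gives a stall exponential in the horizon, and a learned predictor with uniform error $\varepsilon$ stalls for at least a constant times $1/\varepsilon$. Penalizing arrival time restores progress whenever some constant buffer arrives safely.

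## 1. Introduction

Safety filters built from CBFs (Ames et al., 2017) are often designed on a reduced order model (RoM) and tracked by a full order model (FoM). Safety then transfers under assumptions on the tracking error (Molnar et al., 2022; Liu and Mallada, 2025; Ames et al., 2026). Compton, Cohen and Ames (2024) replace these assumptions with simulation. Their *predictive CBF* tightens the RoM constraint by the least buffer that makes a rollout of the FoM safe.

Safety filters can also stop a robot short of its goal. Obstacles generally force undesired equilibria (Koditschek and Rimon, 1990), and CBF-based controllers can make them asymptotically stable (Reis et al., 2021). Mestres et al. (2025) characterize these equilibria for safety filters. Chen et al. (2024) show that their stability does not depend on the choice of CBF within a broad class, and Kiss et al. (2026) determine regions of attraction for planar linear systems. These works study a fixed filter, for which a hyperbolic saddle attracts only a set of measure zero.

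A predictive CBF searches a family of filters, and the search can find these exceptional sets. A rollout that waits forever at a saddle never meets the obstacles behind it, so it may need less buffer than every rollout that moves on. Choosing a parameter to place the state on a stable manifold is the principle of chaos control (Ott et al., 1990) and is related to edge tracking (Skufca et al., 2006). We show that a predictive CBF can do this unintentionally.

### 1.1 Our Contribution

Theorem 1 concerns the double integrator of Compton et al., with gains for which a head-on approach needs a buffer. In random rows of widely spaced disks, each fixed filter has only saddles and stalls on a null set. The exact predictive filter almost surely stalls from *all* the initial states considered. To our knowledge, this loss of liveness, caused by minimizing the buffer, has not been identified before.

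Theorem 2 gives a local mechanism for general nonlinear systems. It also determines the exponential rate at which the stall grows with the horizon, and bounds the stall from below for learned predictors. Theorem 3 gives a repair.

## 2. Background

**Layered Model:** The FoM has state $x$, and the RoM has state $z=\Pi(x)$, nominal controller $k$ and CBF $h$. For a *buffer* $d\in[0,D]$, the safety filter is
$$k^d(z)=\arg\min_v\ \tfrac12|v-k(z)|^2\quad\text{s.t.}\quad \dot h(z,v)\ge-\alpha h(z)+d .$$
Tracking this command gives a closed loop $\dot x=f(x,d)$. Its solutions for constant $d$ are called *rollouts*.

Under the relative degree assumption of Compton et al., the quantity $H=\dot h+\alpha_xh$, computed along the FoM, depends only on $x$. Keeping $H\ge0$ preserves $h\ge0$. We assume that $f$ is locally Lipschitz and forward complete, and that $H$ is continuous.

**Predictive CBFs:** A buffer is *admissible* at $x$ if its rollout from $x$ satisfies $H\ge0$ for all $t\ge0$. The *predictor* is
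$$\delta(x)=\min\{d\in[0,D]: d\text{ is admissible at }x\}.$$
This is the predictor of Compton et al., with rollouts generated by the filter as in their algorithms. Admissibility is a closed condition on $(x,d)$, so the minimum exists whenever the set is nonempty. Requiring $H\ge0$ only on $[0,T]$ defines $\delta_T$, and we write $\delta_\infty=\delta$.

**Replanning:** Fix any update period $\Delta>0$. A *run* applies $d(t)=\delta(x(j\Delta))$ on $[j\Delta,(j+1)\Delta)$. Runs of other predictors are defined in the same way.

**Problem 1.** *If a constant buffer is safe and reaches the target from almost every initial state, does the run reach the target too?*

Safety follows from the usual argument for reference governors (Bemporad, 1998): a buffer stays admissible along its own rollout. This gives the following.

**Lemma 1.** *If some buffer is admissible at $x_0$, then the run exists for all time, satisfies $H\ge0$, and has a nonincreasing buffer.*

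## 3. Deadlock of Predictive CBFs

### 3.1 A Field of Disks

We use the obstacle avoidance model of Compton et al. The RoM is $\dot z=v$ in $\mathbb R^2$, the FoM is $\ddot z=-k_v(\dot z-v)$, and $h$ is the signed distance to the nearest disk. We take a constant nominal velocity, which is the limit of their saturated controller for a distant goal. In units where $k_v=1$ and $k=e_1=(1,0)$, the closed loop is
$$\ddot z=-\dot z+e_1+pn,\qquad n=\nabla h,\qquad p=\max(0,\ d-\alpha h-n_1).\tag{1}$$

For several disks, let $H$ be the minimum of the individual quantities $\dot h_i+\alpha_xh_i$. On all trajectories in Theorem 1, this has the same sign as the quantity for the nearest disk. We smooth (1) within unit distance of the centers, a region that these trajectories never reach.

In a head-on approach, $q=h-d/\alpha$ satisfies
$$\ddot q=-\dot q+\max(-1,-\alpha q).\tag{2}$$
Let $m$ be the infimum of $\dot q+\alpha_xq$ along the solution that arrives from far away with $\dot q=-1$. This approach keeps $H\ge0$ exactly when
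$$d\ge d^*:=-\alpha m/\alpha_x .$$

**Assumption 1.** *The gains satisfy $\alpha_x\ge\alpha>0$, and a buffer is needed: $d^*>0$.*

We have $d^*>0$ whenever $\alpha_x=\alpha$, the choice in the algorithms of Compton et al. Indeed, $\dot q+\alpha q$ is zero with derivative $-\alpha$ when the filter activates. We also have $d^*>0$ whenever $\alpha>1/4$, because (2) then overshoots.

Fix constants that keep the disks well separated:
$$\begin{gathered}D\ge\alpha(3+2/\alpha_x),\qquad S=2+D+2\alpha,\qquad r\ge S+4,\\ A=r+1+\frac{D+1}{\alpha}+\frac S{\alpha_x},\qquad B=A+S,\qquad P\ge2B+4,\qquad L_0\ge2B+S\log S.\end{gathered}\tag{3}$$

**Definition 1.** A **board** consists of disks of radius $r$ arranged in rows. Row $i\ge1$ has centers $(X_i,\theta_i+P\mathbb Z)$, where $X_1=L_0$ and each gap $X_{i+1}-X_i$ is at least $L_0$. Its *entrance line* is $z_1=X_i-A$.

A **block** is a finite list of consecutive rows, specified by their offsets $\theta_i$ and the gaps that follow them. A robot *traverses* a block between its first arrivals at the block's first entrance line and at the entrance line of the row after the block.

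In a **random board**, all offsets and gaps are independent. The offsets are uniform modulo $P$, and the gaps have a common law with support $[L_0,\infty)$.

The initial states are $\mathcal X_0=\{(z,\dot z):z_1\le0,\ |\dot z|\le2\}$.

### 3.2 Almost Sure Deadlock

**Theorem 1 (Minimal Buffers Deadlock).** *Consider (1) under Assumption 1 and (3), with any update period $\Delta>0$.*

1. *On every board, the buffer $D$ is admissible throughout $\mathcal X_0$. Each constant buffer $d\in[0,D]$ gives $z_1(t)\to\infty$ for Lebesgue almost every $x_0\in\mathcal X_0$.*
2. *For some $N$ there is a nonempty open set of $N$-row blocks that no run from $\mathcal X_0$ traverses, whatever the rest of the board.*
3. *On a random board, almost surely, every run from $\mathcal X_0$ converges to rest in front of a disk. Moreover, there is $\pi_0>0$ such that, outside an event of probability at most $(1-\pi_0)^j$, no run reaches row $jN+1$.*

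By part 1 and Lemma 1, the cap $D$ does not affect the runs.

The proof, in Appendix A, builds for each buffer $d$ a block that no run can traverse while its buffer stays near $d$. For $d<d^*$, the block forces a head-on approach, which would be unsafe. For $d\ge d^*$, it slows the robot slightly and then offers a safe stall with a buffer below $d^*$, so the predictor must decrease. The buffer never increases, and repeating these blocks exhausts it.

**Remark 1.** Theorem 1 concerns the exact minimizer with an infinite horizon. The stalling buffer may be an isolated admissible value that a numerical search would miss, and we do not estimate $N$ or $\pi_0$. The next section gives different conditions under which stalling survives approximation.

## 4. Finite-Horizon and Learned Predictive CBFs

We return to the general system $\dot x=f(x,d)$.

**Definition 2.** A pair $(\bar x,\bar d)$ with $\bar d\in[0,D)$ is a **fork** if $f$ is smooth on a neighborhood of it and:

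- **(F1)** $\bar x$ is a hyperbolic equilibrium of $f(\cdot,\bar d)$ with a one-dimensional unstable space and unstable eigenvalue $\lambda$. The corresponding left eigenvector $\ell$ satisfies $\ell\,\partial_df\ne0$. We normalize it so that $\ell\,\partial_df=-\lambda$.
- **(F2)** The branch of the unstable manifold that leaves in the direction $\ell>0$ meets $\{H<0\}$.
- **(F3)** No buffer below $\bar d$ is admissible at $\bar x$.

At a fork, lowering the buffer pushes the state off the saddle toward a violation. Condition (F3) is vacuous when $\bar d=0$. We write $x_d$ for the continuation of the saddle to buffers $d$ near $\bar d$.

**Theorem 2 (Stalling at a Fork).** *Let $(\bar x,\bar d)$ be a fork with $\bar d>0$ and $H(\bar x)>0$. Fix $\Delta>0$ and $0<\lambda_-<\lambda<\lambda_+$. There are neighborhoods $U\subset W$ of $\bar x$ and constants $c,C,T_0>0$ with the following properties, where $\tau$ is the exit time from $W$.*

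1. *The predictor $\delta$ is smooth on $W$. From every $x_0\in W$, the run coincides with the solution of $\dot x=f(x,\delta(x))$ and converges exponentially to the saddle $x_{\delta(x_0)}$.*
2. *Every measurable buffer signal in $[0,D]$ that takes the state from $U$ out of $W$ satisfies*
$$\int_0^\tau|d(t)-\delta(x(t))|\,dt\ge c .$$
3. *For $T_0\le T<\infty$, every run of $\delta_T$ from $U$ satisfies $ce^{\lambda_-T}\le\tau\le Ce^{\lambda_+T}$.*
4. *Let $T_0\le T\le\infty$ and $\varepsilon>0$. If $\hat\delta$ takes values in $[0,D]$ and $|\hat\delta-\delta_T|\le\varepsilon$ on $W$, then every run of $\hat\delta$ from $U$ satisfies*
$$\tau\ge\frac{c}{\varepsilon+e^{-\lambda_-T}}.$$

The proof is in Appendix B. Under any constant buffer near $\bar d$, almost every state leaves the neighborhood of the saddle. Under the exact predictor none does, and the escape time diverges as an implementation approaches the exact predictor.

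**Example 1 (Two Disks).** Under Assumption 1 and (3), give the tracker a slightly anisotropic gain:
$$\ddot z=\Gamma(v-\dot z),\qquad \Gamma=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.$$
There is a course of two disks such that, for every sufficiently small $|\kappa|>0$ and a suitable sign of $\kappa$, Theorem 2 applies in front of the first disk for all sufficiently small $\bar d>0$. Appendix C verifies this.

## 5. Restoring Liveness

The predictor attaches no cost to waiting. We add one, borrowing the time penalty of variable-horizon model predictive control (Richards and How, 2006).

Let $\mathcal G$ be a closed target set, and let $t_{\mathcal G}(x,d)\in[0,\infty]$ be the time at which the rollout first reaches it. For $\varepsilon>0$, let $\delta^\varepsilon(x)$ be the least minimizer in
$$V(x)=\min\{d+\varepsilon\,t_{\mathcal G}(x,d): d\text{ is admissible at }x\}.$$
This is still a scalar function of the state, computed from the same rollouts.

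**Theorem 3 (Safety and Arrival).** *Suppose $d$ is admissible at $x_0$ and $t_{\mathcal G}(x_0,d)<\infty$. Then the run of $\delta^\varepsilon$, with its buffer held after arrival, satisfies $H\ge0$ and reaches $\mathcal G$ by time $t_{\mathcal G}(x_0,d)+d/\varepsilon$. As $\varepsilon\to0$, $\delta^\varepsilon(x_0)$ tends to the infimum of all such $d$.*

*Proof.* The minimum exists because $t_{\mathcal G}$ is lower semicontinuous and the admissible set is compact. The current buffer remains admissible at the next update. Hence $H\ge0$, and $V$ falls by at least $\varepsilon\Delta$ per update until arrival. Since $V$ is at least $\varepsilon$ times the planned remaining time, arrival occurs by time $V(x_0)/\varepsilon$. Finally, $\delta^\varepsilon(x_0)$ is itself an admissible buffer that arrives, and it is at most $d+\varepsilon t_{\mathcal G}(x_0,d)$. ∎

By Theorem 1(1), this predictor safely reaches any finish line $\{z_1\ge X\}$ on any board, from almost every state in $\mathcal X_0$.

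## 6. Conclusion

Minimizing the buffer of a safety filter can destroy progress that a constant buffer would have made. For the double integrator under Assumption 1, the exact predictor fails in this way almost surely on random boards. At a fork of a general system, long horizons and accurate learning both produce long stalls. A small penalty on arrival time removes the failure whenever some constant buffer arrives safely. We leave open how the crossing time of a random board grows with a finite horizon.

## Appendix A. Proof of Theorem 1

We use two standard results.

- **Stable manifolds** (Hirsch et al., 1977). The local stable and unstable manifolds of a hyperbolic equilibrium of a smooth family are smooth, jointly with the parameters. Every solution converging to the equilibrium eventually lies in its local stable manifold.
- **Converging inputs** (Sontag, 2003). If an equilibrium is globally asymptotically stable for zero input, then every bounded solution whose input tends to zero converges to it.

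The second result applies to (2) with an additive input. Indeed, the proper energy $\dot q^2/2+\int_0^q\min(1,\alpha s)\,ds$ has derivative $-\dot q^2$, so LaSalle's principle gives global asymptotic stability.

The *vicinity* of a disk is the ball of radius $A$ about its center. Outside all vicinities, (3) gives $p=0$, and also $H>0$ provided $|\dot z|\le S$. A robot *cruises on lane $u$* if $z_2=u$ and $\dot z=e_1$. With $\zeta=z+\dot z$, equation (1) becomes
$$\dot z=\zeta-z,\qquad \dot\zeta=v=e_1+pn .$$

### A.1 A Single Disk

Consider one disk centered at the origin. Let $\dot z_{\rm tan}$ be the component of the velocity orthogonal to $n$. Then
$$\ddot h=-\dot h+\max(n_1,\ d-\alpha h)+|\dot z_{\rm tan}|^2/|z| .\tag{4}$$
Let $\Sigma=\{z_1\ge-B,\ |z_2|\le B\}$.

**Lemma 2.** *Let $b\in[0,D]$. For buffer signals in $[b,D]$, the following set is forward invariant:*
$$\mathcal K_b=\{|\dot z|\le S,\ \ \dot h\ge-2,\ \ \min(h,h+\dot h)\ge b/\alpha-2,\ \ z,\zeta\in\Sigma\}.$$
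*It contains every state with $|z|=A$ and $|\dot z|\le2$.*

*Proof.* By (4), $\ddot h\ge-\dot h-1$, which preserves $\dot h\ge-2$. If $h+\dot h<b/\alpha-2$, then $h<b/\alpha$, and (4) makes $h+\dot h$ increase. This preserves the bound on $h+\dot h$, and therefore the bound on $h$.

Now $h\ge-2$ gives $|v|\le S$, which preserves $|\dot z|\le S$. If $|\zeta|\ge B$, then $|z|\ge A$ and $\dot\zeta=e_1$, so $\zeta$ stays in $\Sigma$. Since $\Sigma$ is convex, so does $z$. The last assertion follows from (3). ∎

The lateral variables $y=z_2$ and $\eta=\zeta_2$ satisfy
$$\dot y=\eta-y,\qquad \dot\eta=py/|z| .\tag{5}$$
Call a trajectory *upper* if $y,\eta>0$ at some time. By (5), $\min(y,\eta)$ is nondecreasing from then on. Define *lower* symmetrically, and call all other trajectories *neutral*. Being upper and being lower are disjoint conditions, and both are open in the initial state and the constant buffer.

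**Lemma 3.** *Upper and lower trajectories in $\mathcal K_0$ satisfy $z_1\to\infty$. Suppose a trajectory in $\mathcal K_0$ has $z_1\not\to\infty$ and its buffer converges to $d_\infty$. Then it converges to rest at $(-r-d_\infty/\alpha,0)$.*

*Proof.* On an upper trajectory, $y$ is eventually bounded below by a positive constant, $\dot\eta\ge py/A$, and $\eta\le B$. Hence $\int p<\infty$ and $\zeta_1\to\infty$. The lower case is symmetric.

On a neutral trajectory $y\eta\le0$, so (5) gives $|y(t)|\le|y(0)|e^{-t}$. Since $p/|z|$ is bounded, $\eta$ converges, and its limit must equal that of $y$. Integrating $\dot\eta$ from $t$ to infinity yields
$$|y(t)|+|\dot y(t)|\le C|y(0)|e^{-t},\tag{6}$$
where $C$ depends only on the fixed parameters.

As $|z|\ge r-2$, the sign of $z_1$ is eventually constant. If it is positive, then $\dot\zeta_1\ge1$ and $z_1\to\infty$. While $z_1<0$, we have $0\le1+n_1\le y^2$ and $|\dot z_{\rm tan}|\le|\dot y|+S|y|$. By (4), $q=h-d_\infty/\alpha$ then solves (2) with an additive input $g$ satisfying
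$$|g|\le C'(y^2+\dot y^2)+|d(t)-d_\infty| .\tag{7}$$
This input tends to zero. The solution is bounded, because $z\in\Sigma$ and $z_1<0$. Hence $(q,\dot q)\to0$. ∎

The next lemma shows that a slower robot can stall safely with a buffer below $d^*$.

**Lemma 4.** *Let $x^0$ have $z=(-A,0)$ and $\dot z=(s,0)$, where $0<s<1$. There is $\gamma\in(0,d^*)$ with the following property. Every neutral trajectory that starts within $\gamma$ of $x^0$, with a constant buffer within $\gamma$ of $d^*$, satisfies $z\in\Sigma$, $z_1<0$ and $H>0$ for all time.*

*Proof.* Write the initial descending arc of the full-speed solution of (2) as $\dot q=-\nu(q)$ for $q>q_1$. Here $q_1$ is its first turning point, or $0$ if it has none. The region
$$\Omega=\{q>q_1,\ \dot q>-\nu(q)\}$$
is forward invariant. Uniqueness prevents a solution from reaching the arc or its endpoint, and a solution cannot first reach $q=q_1$ with $\dot q>0$.

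In $\Omega$ we have $\dot q+\alpha_xq>m$. The trajectory from $x^0$ with buffer $d^*$ starts in $\Omega$, and along it $\dot q+\alpha_xq\to0>m$. Therefore $\inf H>0$ on this trajectory.

For small $\gamma$, the neutral trajectories in the statement lie in $\mathcal K_0$. They keep $z_1<0$, since $|y|\le\gamma$ and $|z|\ge r-2$. By (6) and (7), they solve (2) with a uniformly small input. They stay uniformly close to the trajectory above: on a long finite interval by continuous dependence, and afterwards because (2) is linear and Hurwitz near the origin. Thus $H>0$ persists. ∎

### A.2 Constant Buffers

Take any buffer signal in $[0,D]$ and any $x_0\in\mathcal X_0$. The robot enters its first vicinity, if any, with speed at most $2$. Lemma 2, centered at that disk, applies until it enters a different vicinity. By (3), the strip $\Sigma$ meets no other vicinity in the same row or an earlier row.

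Reaching a later row requires a flight with $v=e_1$ lasting at least $(L_0-2A)/S\ge\log S$. After that flight the speed is at most $1+Se^{-\log S}=2$. By induction, the robot meets at most one vicinity per row, in increasing order of rows, and Lemma 2 applies to each encounter.

With $d\equiv D$, Lemma 2 gives $\dot h+\alpha_xh\ge-2+\alpha_x(D/\alpha-2)>0$ in each encounter. So $D$ is admissible.

If $z_1\not\to\infty$, there is a last encounter. For constant $d$, Lemma 3 then gives convergence to one of countably many equilibria. The field is smooth near each of them, and the characteristic polynomial there is
$$(s^2+s+\alpha)\left(s^2+s-\frac1{r+d/\alpha}\right).$$
These equilibria are hyperbolic saddles, so their local stable manifolds are null sets. The preimages of these manifolds under the locally bi-Lipschitz flow maps at integer times are also null. This proves part 1.

### A.3 Steering Every Robot onto One Lane

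The next construction uses slightly shifted rows, as in deterministic lateral displacement arrays (Huang et al., 2004). Lanes are taken modulo $P$.

**Lemma 5.** *Let $d\in[0,D]$ and $\beta\in(0,1)$. There are $\rho>0$ and a nonempty open set of blocks with the following property. A robot from $\mathcal X_0$ that traverses such a block with its buffer within $\rho$ of $d$ ends within $2\beta$ of cruising on lane $0$.*

*Proof.* For a disk at the origin, the region $\{p>0\}$ has lateral half-width
$$w=w_d=\max_\vartheta\left(r+\frac{d+\cos\vartheta}{\alpha}\right)\sin\vartheta .$$
This is strictly increasing in $d$, and $r+d/\alpha<w<A$.

*The lane map.* Consider a row with offset $0$. By Lemma 3, a robot cruising on lane $u\in(0,P)$ with buffer $d$ passes it and tends to cruising on a lane $\Phi(u)$. By (5) and Lemma 2,
$$u<\Phi(u)\le B\ \text{ on }(0,w),\qquad \Phi(u)=u\ \text{ on }[w,P-w],\qquad \Phi(P-u)=P-\Phi(u).$$

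Once $\zeta_1$ is more than $B$ past the centers, $\eta$ is constant and $\dot z\to e_1$ exponentially. By compactness, this happens by a common time for all $u\in[1,P-1]$. Continuous dependence shows that $\Phi$ is continuous and gives the following.

(∗) *Suppose a robot reaches the entrance line close to cruising on a lane $u\in[1,P-1]$, its buffer stays close to $d$, and the following gap is long. Then it reaches the next entrance line close to cruising on lane $\Phi(u)$. Any desired accuracy can be achieved uniformly in $u$.*

*The first row.* Here the incoming state is arbitrary. When the robot crosses the line of centers, $h\ge-2$ gives $y\in[r-2,P-r+2]$, and so $y,\eta\in[2,P-2]$. By (5) and Lemma 2, $\eta$ stays in this interval until the next row. After a long gap, the robot is therefore as close as desired to cruising on a lane in $[2,P-2]$.

*The remaining rows.* Shift each row upward by $\epsilon$ relative to the preceding one. The lane relative to the centers is then updated by $G(u)=\Phi(u)-\epsilon$. Choose $a\in(0,\beta/2)$ so that $\Phi\le w+\beta$ on $[w-2a,w]$. Then choose $\epsilon\in(0,a)$ so that $\Phi(u)\ge u+2\epsilon$ on $[1,w-a]$. With these choices:

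- $G$ maps $I=[w-2a,w+\beta]$ into itself.
- Points of $[1,w-2a)$ move up by at least $\epsilon$, to a value at most $B$.
- Points of $(w+\beta,P-1]$ move down by at least $\epsilon$, to a value at least $w$.

After $\lceil2P/\epsilon\rceil$ rows, every lane in $[1,P-1]$ has therefore entered $I$, and is within $\beta$ of $w$.

Apply (∗) from the last row backward to choose the gaps and tolerances. The estimates allow small changes of the offsets and gaps. Finally, translate the block so that the resulting lane is $0$. ∎

### A.4 A Block for Each Buffer

**Lemma 6.** *For each $d\in[0,D]$, there are $\rho_d>0$ and a nonempty open set of blocks that no run from $\mathcal X_0$ traverses while its buffer stays within $\rho_d$ of $d$.*

*Proof.* We construct the end of the block for a reference robot that cruises on lane $0$ with buffer $d$. The construction will tolerate small changes in the incoming state, the buffer signal and the rows. Placing a block from Lemma 5 in front of it then completes the proof.

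**Case $d<d^*$.** Place a row with a disk centered on lane $0$. The reference robot reaches $H<0$ in finite time, before passing the row. So do all nearby trajectories. By Lemma 1, none of them is a run.

**Case $d\ge d^*$.** We use four rows. Write $w=w_d$ and $R=r+d/\alpha<w$.

*Rows one and two slow the robot without leaving a lateral velocity.* Center a disk of row one on lane $-u$, where $u\in(R,w]$. After a gap $L_0+1$, center a disk of row two on lane $c\in[c_0,c_1]$, where $c_0=(R+w)/2$ and $c_1=w+1$. By (1),
$$e^t\big(\dot z(t)-e_1\big)=\int_0^te^{t'}pn\,dt'.\tag{8}$$
Let $J(u,c)$ be the second component of this integral after both rows.

For $u=w$, row one does not act and row two pushes downward, so $J(w,c_0)<0$. For $u$ close to $w$, the robot reaches row two with $0\le y,\eta<\min(1,c_0-R)$. It is then lower for the disk of row two and passes it in locally uniformly bounded time. Hence $J$ is continuous there.

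Fix such a $u<w$ with $J(u,c_0)<0$. For $c=c_1$, row one pushes upward and row two does not act, so $J(u,c_1)>0$. Choose $c$ with $J(u,c)=0$.

By (5), the lateral distance to each of the two centers exceeds $R$ throughout its encounter. Thus $\alpha h>d$, and $p>0$ forces $n_1<0$. The first component of (8) is therefore strictly negative. After row two, the robot moves along a fixed lane with velocity $(1-K_0e^{-t})e_1$, where $K_0>0$. Relabel this lane as $0$.

Make the next gap so long that the robot spends more than $\Delta+1$ outside all vicinities, with forward speed in $(0,1)$, just before the entrance line of row three. Call its state on that line $x^1$.

*Rows three and four offer a stall.* Put row four at distance $L_0+1$ after row three. An undisturbed robot would reach its entrance line on lane $0$ with some speed $s\in(0,1)$. Take $\gamma$ from Lemma 4 for this $s$. Set $d_1=d^*-\gamma/2$, and center a disk of row three on lane $-w_{d_1}$.

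Row three does not act on the rollout from $x^1$ with buffer $d_1$. While it passes that row, $h>0$, $n_1+\alpha h\ge d_1>0$, and $\dot h\ge\min(n_1,0)$. Since $\alpha_x\ge\alpha$, this gives $H>0$.

Choose $d_2\in(d_1,d^*)$ close to $d_1$. Then all rollouts from $x^1$ with buffers in $[d_1,d_2]$ keep $H>0$ up to the fourth entrance line, and arrive there within $\gamma/4$ of the undisturbed state. Because $w_{d_2}>w_{d_1}$, the rollout with buffer $d_2$ is deflected and arrives with $y,\eta>0$. Center a disk of row four on a lane strictly between $0$ and this value of $\min(y,\eta)$.

With respect to that disk alone, the $d_1$-rollout is lower and the $d_2$-rollout is upper. Both conditions are open, so by connectedness some $d'\in(d_1,d_2)$ gives a neutral rollout. By Lemma 4, this rollout keeps $H>0$ and never reaches another vicinity. Hence $d'$ is admissible, whatever the later rows are.

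The hypotheses of this argument are strict inequalities over compact ranges of times and buffers. An admissible buffer below $d_2$ therefore also exists for all states near $x^1$ and all nearby placements of rows three and four.

Finally, a run that follows the reference robot closely has an update during its flight before row three. The buffer has no effect during that flight, so a buffer below $d_2$ is admissible at the update. The run's buffer thus falls below $d_2$. Taking $\rho_d<d-d_2$ proves the lemma. ∎

### A.5 Proof of Parts 2 and 3

Cover $[0,D]$ by finitely many intervals $(d_i-\rho_{d_i}/2,\ d_i+\rho_{d_i}/2)$, and let $\rho=\min_i\rho_{d_i}/2$. Concatenate the corresponding blocks from Lemma 6.

A run that traverses this concatenation lowers its buffer by at least $\rho$. Otherwise, by monotonicity, its buffer would stay within $\rho_{d_i}$ of some $d_i$ throughout, contradicting Lemma 6. No run can therefore traverse $\lfloor D/\rho\rfloor+1$ consecutive concatenations. Blocks of this form make up a nonempty open set. Letting $N$ be their number of rows proves part 2.

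On a random board, this open set has some probability $\pi_0>0$, and disjoint groups of $N$ rows are independent. This gives the bound $(1-\pi_0)^j$ and shows that such a block occurs almost surely. Every run then has a last encounter. Its buffer converges by Lemma 1, so it converges to rest by Lemma 3. ∎

## Appendix B. Proof of Theorem 2

**Coordinates.** Differentiating $f(x_d,d)=0$ and using (F1) gives $\ell\,\partial_dx_d=1$ at $\bar d$. The local stable manifolds of the saddles $x_d$ thus form a smooth hypersurface in $(x,d)$-space, tangent to $\ell(x-\bar x)=d-\bar d$. It is a graph $d=\sigma(x)$, with $\nabla\sigma(\bar x)=\ell$ and $\sigma(x_d)=d$.

Invariance of the stable manifolds gives $\nabla\sigma(x)f(x,\sigma(x))=0$. Near $(\bar x,\bar d)$ it follows that
$$\dot\sigma=a(x,d)\,(\sigma-d),\tag{9}$$
where $a$ is continuous and $a(\bar x,\bar d)=\lambda$.

Let $\xi$ be the spectral projection of $x-x_{\sigma(x)}$ onto the stable space $\ker\ell$. Then $(\sigma,\xi)$ are local coordinates. Under the feedback $d=\sigma(x)$, the coordinate $\sigma$ is constant and $\dot\xi$ vanishes on $\{\xi=0\}$. The derivative of $\dot\xi$ with respect to $\xi$ is Hurwitz at $\bar x$.

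Choose a Euclidean norm adapted to this Hurwitz matrix. Since $f$ is Lipschitz in $d$, there are $K,\mu>0$ such that, near $\bar x$ and for all $d\in[0,D]$,
$$|\dot\sigma|\le K|\sigma-d|,\qquad \frac{d}{dt}|\xi|\le-\mu|\xi|+K|\sigma-d| .\tag{10}$$
Define
$$Q_\rho=\{|\sigma-\bar d|\le\rho,\ |\xi|\le3K\rho/\mu\}.$$
Fix $\rho$ so small that $a\in[\lambda_-,\lambda_+]$ for $x\in Q_\rho$ and $|d-\bar d|\le\rho$. By (10), a rollout with such a buffer can leave $Q_\rho$ only through a face $\sigma=\bar d\pm\rho$.

**Lemma 7.** *At any fork there are $\rho'\in(0,\rho/2]$ and $t_0$ such that, for $x\in Q_{\rho'}$ and $0\le d<\sigma(x)$, the rollout reaches $H<0$ by time*
$$t_0+\frac1{\lambda_-}\log^+\frac{2\rho}{\sigma(x)-d}.$$

*Proof.* Otherwise there are $x_j\to\bar x$ and $d_j<\sigma(x_j)$ for which the claim fails with $t_0=j$. Any limit point of $d_j$ is at most $\bar d$ and is admissible at $\bar x$. By (F3), $d_j\to\bar d$.

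By (9), for large $j$ the rollout leaves $Q_\rho$ through the face $\sigma=\bar d+\rho$ at a time
$$t_j\le\frac1{\lambda_-}\log\frac{2\rho}{\sigma(x_j)-d_j}.$$
It keeps $H\ge0$ until time $t_j+j$. Also $t_j\to\infty$, because $\bar x$ is an equilibrium for $\bar d$.

Take a limit point of the exit states. Its whole orbit under the buffer $\bar d$ lies in $\{H\ge0\}$, and its backward half lies in $Q_\rho$. By (9) and (10), this orbit tends to $\bar x$ in backward time, with $\sigma>\bar d$. It is therefore the branch in (F2), a contradiction. ∎

Now use $H(\bar x)>0$ and $\bar d>0$ to take $\rho$ small enough that $H>0$ on $Q_\rho$ and $[\bar d-\rho,\bar d+\rho]\subset[0,D]$. Set $W=Q_{\rho'}$ and $U=Q_{\rho'/2}$.

**Part 1.** From $x\in W$, the buffer $\sigma(x)$ keeps $\sigma$ constant and makes $|\xi|$ decay exponentially. It is therefore admissible. Lemma 7 excludes every smaller buffer, so $\delta=\sigma$ on $W$. The assertions follow.

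**Part 2.** To get from $U$ out of $W$, either $\sigma$ must change by $\rho'/2$ or $|\xi|$ must grow by $3K\rho'/(2\mu)$. Integrating (10) gives the bound.

**Parts 3 and 4.** For $t_0<T<\infty$ and $x\in W$,
$$\frac\rho2e^{-\lambda_+T}\le\sigma(x)-\delta_T(x)\le2\rho\,e^{-\lambda_-(T-t_0)}.\tag{11}$$
The upper bound follows from Lemma 7. For the lower bound, (9) shows that the rollout with buffer $\sigma(x)-\frac\rho2e^{-\lambda_+T}$ stays in $Q_\rho$ up to time $T$.

Between updates, (10) lets $|\sigma-d|$ grow by a factor of at most $e^{K\Delta}$. A run of $\hat\delta$ therefore satisfies
$$|\sigma-d|\le C(\varepsilon+e^{-\lambda_-T})$$
while it is in $W$. This also holds for $T=\infty$, by part 1. Part 2 now gives part 4 and, with $\varepsilon=0$, the lower bound in part 3.

For large $T$, (11) shows that a run of $\delta_T$ has $|d-\bar d|\le\rho$ while in $W$. By (9), $\sigma-d$ increases between updates. Hence $\dot\sigma\ge\lambda_-\frac\rho2e^{-\lambda_+T}$ throughout $W$, which gives the upper bound in part 3. ∎

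## Appendix C. Verification of Example 1

**The course.** First take $\kappa=0$, $d=0$ and a single disk at the origin. The saddle at $z=(-r,0)$ has unstable direction $(y,\dot y)=(1,\lambda)$, so one unstable branch is upper. This branch lies in $\mathcal K_0$. By Lemma 3, it passes the disk and tends to cruising on some lane.

Center a second disk on that lane, far downstream. Since $d^*>0$, the upper branch meets $\{H<0\}$. This property and hyperbolicity persist for small $\kappa$.

**Condition (F1).** The linearization at the saddle, in the displacement $\tilde z$, is
$$\ddot{\tilde z}=\Gamma\big(E\tilde z-\dot{\tilde z}-d\,e_1\big),\qquad E=\operatorname{diag}(-\alpha,1/r).$$
Write $\ell=(\ell_{\rm pos},\ell_{\rm vel})$ and $\omega=\ell_{\rm vel}\Gamma$. The eigenvector equations give
$$\omega\ne0,\qquad \omega E=\lambda\omega+\lambda^2\omega\Gamma^{-1},\qquad \ell\,\partial_df=-\omega_1 .$$
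If $\omega_1=0$, the first component of the middle equation gives $\omega_2(\Gamma^{-1})_{21}=0$. This is impossible for $\kappa\ne0$, so (F1) holds.

**Conditions (F2) and (F3).** Near the first disk, the reflection $y\mapsto-y$ replaces $\kappa$ by $-\kappa$ and exchanges the two branches. For one sign of $\kappa$, the branch with $\ell>0$ is therefore the upper one. So $(x_0,0)$ is a fork, where $x_0$ here denotes the unbuffered saddle.

For small $d>0$, conditions (F1) and (F2) persist at $(x_d,d)$. Condition (F3) follows from Lemma 7 applied at $(x_0,0)$, because $\sigma(x_d)=d$. Finally, $H(x_d)=\alpha_xd/\alpha>0$. All hypotheses of Theorem 2 hold. ∎
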